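# Moral hazard with a Planner and exponential utilities: in the long run, only the support of the weights matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuous-time Principal/multi-Agents problem in which a Planner selects the efforts by maximizing a weighted sum of the Agents' utilities. Mastrolia (2017) treated separable utilities and left exponential utilities open. We consider any number of risk-averse Agents with exponential utilities, unrestricted wages, and a Brownian output whose coefficients depend neither on time nor on the state. The drift and the costs need only be continuous, with a coercive surplus.

We bound the certainty equivalent of the Principal from both sides at every horizon. Its growth rate is the value of a finite-dimensional program which depends on the weights only through their support, and the remainder is bounded when this program has a maximizer. We also compute the growth rate when the Principal may choose among all weak Pareto optima. In a linear-quadratic model with independent projects and at least two Agents, *every* Planner with positive weights strictly benefits the Principal beyond an explicit horizon. This is false for risk-neutral Agents, whose model we recover as a limit.

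**Key words:** moral hazard, Pareto efficiency, Nash equilibrium, exponential utility, scalarization.

## 1 Introduction

Under the German Works Constitution Act, an elected works council has a say in how working hours and overtime are arranged, while the level of wages is as a rule settled elsewhere. Such a body acts for the staff, but it need not give the same weight to everyone. Two questions arise.

a. How should an employer who observes only output pay her employees when a third party allocates the work?

b. Does she gain from this third party, and how much does the answer depend on whom it favours?

Question a. belongs to the theory of moral hazard. Holmström and Milgrom [12] proved that linear contracts are optimal in continuous time for one Agent with exponential utility. Sannikov [19] and Cvitanić, Possamaï and Touzi [4] reduced general problems to stochastic control, and Huang and Touzi [14] recently expressed the value of single-Agent problems through a backward SDE. Several Agents playing a Nash equilibrium were studied by Holmström [11], and in continuous time in [8, 10, 16].

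Question b. concerns cooperation. Holmström and Milgrom [13] and Itoh [15] showed in static models that side contracts among Agents help the Principal when the noises are independent, and can harm her when they are strongly correlated; see the survey [9]. Prescott and Townsend [18] studied how Pareto weights affect this comparison. In continuous time, Barlo and Özdoğan [2] obtained linear contracts for Agents with exponential utilities who can collude and renegotiate. Djete [5] studied large populations that maximize a common additive criterion.

The closest work is that of Mastrolia [17], where a *Planner* imposes a Pareto optimal effort and makes no transfers. For separable utilities, Pareto optima are obtained there from a scalar backward SDE, and the problem of the Principal is solved by a verification theorem. In a linear-quadratic model with two risk-neutral Agents, [17, Proposition 5.2] shows that some weights benefit the Principal, whereas extreme weights harm her. The first extension proposed in the conclusion of [17] is the case of exponential utilities, where a weighted sum of utilities no longer leads to a scalar equation.

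We treat this case for coefficients that depend neither on time nor on the state. The effective weights of the Planner become martingales driven by the contract. Random Pareto weights are familiar from allocation problems with recursive preferences [1, 6, 7], but here the Principal steers them. Our main result, Theorem 4.2, shows that she can move them once and for all at a cost independent of the horizon, and that no contract improves on this by more than a constant. The long-run answer to question b. is therefore the same for all positive weights. In the linear-quadratic model of [17], all of them benefit the Principal (Theorem 5.1).

Except in special cases, we do not determine the exact value at a finite horizon. We obtain it up to $o(T)$ in general, and up to a bounded term under an attainment condition which holds for positive weights in the linear-quadratic model.

Section 2 describes the economy and Section 3 recalls the no-Planner model. Section 4 contains the general results and Section 5 the linear-quadratic model. Two lemmas are placed in Appendix A, and the proofs of Sections 3 and 4 in Appendix B.

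## 2 The Economy

A Principal hires $N$ Agents until time $T>0$. Under a reference probability $\mathbb P$ the output is $X=\Sigma W$, where $W$ is a $d$-dimensional Brownian motion and $\Sigma$ is a constant invertible matrix. The augmented filtration $(\mathcal F_t)$ is generated by $W$ and by an independent uniform variable $\upsilon$ on $[0,1]$. This variable is drawn publicly at time $0$, after the contract is signed. It is needed only for the second type of Planner defined below.

### 2.1 Impact of the actions of the Agents

Agent $i$ acts in a closed subset $A^i\ni0$ of a Euclidean space, and $A:=A^1\times\dots\times A^N$. The Principal values output through a vector $\ell\in\mathbb R^d$. The following holds throughout.

**Assumption 2.1.** The drift $b:A\to\mathbb R^d$ and the costs $k^i:A^i\to[0,\infty)$ are continuous, and $k^i(0)=0$. Writing $k^i(\alpha)$ for $k^i(\alpha^i)$, the surplus
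$$S(\alpha):=\ell\cdot b(\alpha)-\sum_i k^i(\alpha)$$
tends to $-\infty$ as $|\alpha|\to\infty$ in $A$. We set $\bar S:=\max_A S$.

The last condition is void if $A$ is compact. No convexity is assumed. An admissible effort $a$ (see Appendix A) defines a probability $\mathbb P^a$ and a $\mathbb P^a$-Brownian motion $W^a$ with
$$dX_t=b(a_t)\,dt+\Sigma\,dW^a_t .$$

### 2.2 Stackelberg equilibrium, Nash equilibrium and Pareto optimality

A contract is any $\mathcal F_T$-measurable vector of wages $\xi\in\mathbb R^N$. Agent $i$ has risk aversion $R_i>0$ and risk tolerance $\tau_i:=1/R_i$, and $\tau:=\sum_i\tau_i$. Set
$$m_i(\xi,a):=\mathbb E^a\Big[e^{-R_i(\xi^i-\int_0^Tk^i(a_t)dt)}\Big]\in(0,\infty].$$
His expected utility and his certainty equivalent are
$$U^i:=\tau_i(1-m_i),\qquad C^i:=-\tau_i\log m_i .$$
Notice that $U^i\le C^i$, and that both reduce formally to the risk-neutral criterion as $R_i\to0$.

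The pair $(\xi,a)$ is *acceptable* if $m_i(\xi,a)\le1$ for all $i$. Participation is thus evaluated at the effort actually exerted. Nonzero reservation levels only shift the wages and rescale the weights.

The Principal has risk aversion $R_P\ge0$ and maximizes
$$J(\xi,a):=\mathrm{CE}^a\Big(\ell\cdot X_T-\sum_i\xi^i\Big),\qquad \mathrm{CE}^a(\Pi):=-\frac1{R_P}\log\mathbb E^a\big[e^{-R_P\Pi}\big],$$
with $\mathrm{CE}^a:=\mathbb E^a$ if $R_P=0$.

**Definition 2.1.** Given $\xi$, an admissible effort is a *Nash equilibrium* if no Agent can increase his utility by an admissible change of his own component. It is *weakly Pareto optimal* if no admissible effort strictly increases all the utilities.

A vector of *weights* is an element $\lambda$ of $\mathbb R^N_+\setminus\{0\}$. Its support is denoted by $I(\lambda)$, and $\lambda$ is *positive* if all its coordinates are. Weighted sums run over the support. We take the supremum of $J$ over acceptable pairs under four constraints on the effort.

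| Value | Constraint on $a$ |
|---|---|
| $V^{NA}_T$ | $a$ is a Nash equilibrium |
| $V_T(\lambda)$ | $a$ maximizes $\sum_i\lambda_iU^i(\xi,\cdot)$ |
| $V^c_T(\lambda)$ | $a$ maximizes $\sum_i\lambda_iC^i(\xi,\cdot)$ |
| $\overline V_T$ | $a$ is weakly Pareto optimal |

As usual, ties are broken in favour of the Principal. The second line is the scalarization of [17], and the third is its natural variant for exponential utilities. Both produce weak Pareto optima, which are Pareto optima if $\lambda$ is positive.

## 3 Reminders on the no-Planner model

Write $\|z\|:=|\Sigma^\top z|$ and $h^i(z,\alpha):=z\cdot b(\alpha)-k^i(\alpha)$. For $\alpha\in A$ and $Z=(Z^1,\dots,Z^N)\in(\mathbb R^d)^N$, set
$$F(\alpha,Z):=S(\alpha)-\frac12\sum_iR_i\|Z^i\|^2-\frac{R_P}2\Big\|\ell-\sum_iZ^i\Big\|^2 .$$
This function is continuous and tends to $-\infty$ at infinity, so it has a maximum on every nonempty closed set. Consider the linear contract $\xi^{\alpha,Z}$ with components
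$$\xi^i=Tk^i(\alpha)+Z^i\cdot\big(X_T-Tb(\alpha)\big)+\tfrac T2R_i\|Z^i\|^2 .$$
For every admissible $a$, a direct computation gives
$$e^{-R_i(\xi^i-\int_0^Tk^i(a_t)dt)}=L^ie^{D^i},\tag{3.1}$$
where
$$L^i:=e^{-R_iZ^i\cdot\Sigma W^a_T-\frac T2R_i^2\|Z^i\|^2},\qquad D^i:=R_i\int_0^T\big(h^i(Z^i,\alpha)-h^i(Z^i,a_t)\big)dt .$$
We have $\mathbb E^a[L^i\mid\mathcal F_0]=1$. Under the constant effort $\alpha$, all the $m_i$ equal $1$ and $J=TF(\alpha,Z)$. Let
$$g_{NA}:=\max\big\{F(\alpha,Z):\ \alpha^i\text{ maximizes }h^i(Z^i,\cdot)\text{ given }\alpha^{-i},\text{ for every }i\big\}.$$

**Proposition 3.1.** $V^{NA}_T=Tg_{NA}$.

This is known [8, 16] under other technical conditions. We include a short proof for our class of contracts.

## 4 Multi-objective optimization with exponential preferences

### 4.1 Scalarization with moving weights

For an acceptable pair $(\xi,a)$, define the positive $\mathbb P^a$-martingales $M^i$ and their sensitivities $Z^i$ by
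$$M^i_t:=\mathbb E^a\Big[e^{-R_i(\xi^i-\int_0^Tk^i(a_s)ds)}\,\Big|\,\mathcal F_t\Big],\qquad dM^i_t=-R_iM^i_tZ^i_t\cdot\Sigma\,dW^a_t .$$
For weights $w$, let
$$A^\star(w,Z):=\operatorname*{arg\,max}_{\alpha\in A}\ \sum_iw_ih^i(Z^i,\alpha).$$

**Theorem 4.1.** Let $(\xi,a)$ be acceptable. If $a$ maximizes $\sum_i\lambda_iU^i(\xi,\cdot)$, then
$$a_t\in A^\star(w_t,Z_t)\quad dt\otimes d\mathbb P\text{-a.e.},\qquad w_t:=(\lambda_iM^i_t)_{1\le i\le N}.\tag{4.1}$$
If $a$ is only weakly Pareto optimal, then (4.1) holds for some weights $\lambda$.

This is the condition of [17, Theorem 4.1], with $\lambda$ replaced by $w_t$. We use it only as a necessary condition. A deviation changes the costs already incurred, hence the future weights, and the Planner could exploit this.

### 4.2 Contracts that freeze the weights

We say that $(\alpha,Z)$ is *$w$-balanced* if $\alpha\in A^\star(w,Z)$ and $R_iZ^i$ is the same for all $i\in I(w)$. The second condition is the risk-sharing rule of Borch and Wilson [3, 20]. For such contracts, all deviations can be ruled out.

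**Proposition 4.1.** Let $(\alpha,Z)$ be $w$-balanced, and let $B\in\mathcal F_0$ have positive probability. Denote by $m_i(\cdot\mid B)$ the quantity $m_i$ computed conditionally on $B$. Then, for every admissible $a$,
$$\sum_{i\in I(w)}\tau_iw_i\log m_i(\xi^{\alpha,Z},a\mid B)\ge0 .$$

The set of $w$-balanced pairs is closed and contains $(0,0)$. We define
$$g(w):=\max\{F(\alpha,Z):(\alpha,Z)\text{ is }w\text{-balanced}\},\qquad g_I:=\sup\{g(w):I(w)=I\},$$
and $g^\star:=g_{\{1,\dots,N\}}$. The function $g$ is unchanged when $w$ is multiplied by a positive number.

### 4.3 The problem of the Principal with an exogenous Planner

**Theorem 4.2.** Let $\lambda$ have support $I$, and set $\bar\lambda:=\sum_{i\in I}\tau_i\lambda_i/\sum_{i\in I}\tau_i$. For every $T>0$ and every $w\le\lambda$ with support $I$,
$$Tg(w)-\sum_{i\in I}\tau_i\log\frac{\lambda_i}{w_i}\ \le\ V^c_T(\lambda)\ \le\ V_T(\lambda)\ \le\ Tg_I+\sum_{i\in I}\tau_i\log\frac{\bar\lambda}{\lambda_i}.\tag{4.2}$$
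In the problem $V_T(\lambda)$, the left-hand side is achieved by a linear contract without lottery. Moreover:

(i) Both $V_T(\lambda)/T$ and $V^c_T(\lambda)/T$ converge to $g_I$ as $T\to\infty$. If the supremum defining $g_I$ is attained, both values equal $Tg_I+O(1)$.

(ii) If $g^\star>g_{NA}$, then for every positive $\lambda$ both values exceed $V^{NA}_T$ for large $T$. If $g^\star<g_{NA}$, then for every positive $\lambda$ both are smaller than $V^{NA}_T$ for large $T$.

(iii) Let $\mathbf 1_I$ be the indicator vector of $I$. If $g(\mathbf 1_I)=g_I$, then $V_T(\mathbf 1_I)=V_T^c(\mathbf 1_I)=Tg_I$ for every $T$, and a linear contract is optimal. This always applies when $I$ is a singleton.

**Interpretation.** A fixed bonus $\tau_i\log(\lambda_i/w_i)$ lowers the marginal utility of Agent $i$, and makes the Planner treat him as if his weight were $w_i$. A Planner who adds up certainty equivalents ignores bonuses, but a lottery with a rare and heavy penalty, in the spirit of Mirrlees, has the same effect on him. The upper bound says that any further manipulation of the weights is worth at most a constant.

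### 4.4 The problem of the Principal with a cooperative Planner

We now let the Principal choose among all weak Pareto optima. This covers weights that depend on $T$ or on the contract, as well as optima that no scalarization produces.

**Theorem 4.3.** The function $g$ attains its supremum $\bar g=\max_Ig_I$, and
$$T\bar g\le\overline V_T\le T\bar g+o(T).$$
If every maximizer of $g$ is positive, the term $o(T)$ can be replaced by a constant.

The lower bound may use weights with zero coordinates, so the optimum which achieves it may be only weakly Pareto optimal.

## 5 Application to a linear-quadratic model

### 5.1 The model and the growth rates

Let $N\ge2$, $\Sigma=\mathrm{Id}$, $\ell=\mathbf 1$, $A^i=\mathbb R^d$ and
$$b^j(\alpha)=\sum_i\alpha^{ji},\qquad k^i(\alpha)=\frac12\sum_j\frac{|\alpha^{ji}|^2}{c_{ji}},\qquad c_{ji}>0 .$$
Here $\bar S=\frac12\sum_{j,i}c_{ji}$. For $N=d=2$ this is the technology of [17, Section 5], with $c_{ji}=1/k^{ji}$ and two signs changed. The appetence terms of [17] sum to zero and can be absorbed in the wages.

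For positive $w$, the set $A^\star(w,Z)$ consists of the single point
$$\alpha^{ji}(w,Z)=\frac{c_{ji}}{w_i}\Big(\sum_lw_lZ^l\Big)^j.\tag{5.1}$$
Put $x_i:=\sum_l\tau_lw_l/(\tau w_i)$. A balanced pair has $Z^i=\tau_is/\tau$ for some $s\in\mathbb R^d$, and then $\alpha^{ji}=c_{ji}x_is^j$. Maximizing $F$ over $s$ gives
$$g(w)=\frac12\sum_j\left[\frac{(R_P+\sum_ic_{ji}x_i)^2}{R_P+1/\tau+\sum_ic_{ji}x_i^2}-R_P\right].\tag{5.2}$$

**Proposition 5.1.** (i) The supremum $g^\star$ is attained. Hence $V_T(\lambda)$ and $V^c_T(\lambda)$ equal $Tg^\star+O(1)$ for every positive $\lambda$.

(ii) Let $N=2$, $c_{ji}=c$ and $R_1=R_2=R$. If $R\le2c+R_P$, then $V_T(\mathbf 1)=Tg(\mathbf 1)$ for all $T$. Otherwise $g^\star>g(\mathbf 1)$.

*Proof.* (i) The vector $x$ ranges over the closed set $\{x>0:\sum_i\tau_i/x_i=\tau\}$, on which $\min_ix_i\le1$. If the supremum is not attained, there is a maximizing sequence with $|x|\to\infty$ and $x/|x|\to y$. The set $K:=\{i:y_i=0\}$ is then nonempty, and the $j$th fraction in (5.2) tends to $(\sum_ic_{ji}y_i)^2/\sum_ic_{ji}y_i^2$.

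Now take $x_i=y_i/\varepsilon$ outside $K$, and $x_i=t_\varepsilon$ on $K$. The constraint determines $t_\varepsilon$, which tends to $\sum_{i\in K}\tau_i/\tau>0$. The $j$th fraction becomes
$$\frac{\big(\sum_ic_{ji}y_i+\varepsilon(R_P+t_\varepsilon\sum_{i\in K}c_{ji})\big)^2}{\sum_ic_{ji}y_i^2+O(\varepsilon^2)} .$$
For small $\varepsilon$ this exceeds the previous limit for every $j$, a contradiction.

(ii) The number $y:=x_1+x_2$ ranges over $[2,\infty)$, equals $2$ only for equal weights, and satisfies $x_1^2+x_2^2=y^2-y$. The derivative of (5.2) in $y$ has the sign of $R+3R_P-(c+2R_P)y$. So $y=2$ is optimal exactly when $R\le2c+R_P$, and Theorem 4.2(iii) applies. ∎

**Interpretation.** The number $g(\mathbf 1)$ is the rate obtained with a single Agent who bears all the costs and has risk tolerance $\tau$, as in the side-contracting model of [13]. When $R>2c+R_P$, the Principal does strictly better over long horizons by treating identical Agents unequally, even if the Planner is impartial.

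### 5.2 Comparison with the no-Planner model

The Nash effort is $\alpha^{ji}=c_{ji}(Z^i)^j$. Writing $c_j:=\sum_ic_{ji}$, we get
$$2(\bar S-g_{NA})=\sum_j\min_{z\in\mathbb R^N}\Big\{\sum_i\big[c_{ji}(1-z_i)^2+R_iz_i^2\big]+R_P\Big(1-\sum_iz_i\Big)^2\Big\},\tag{5.3}$$
$$2(\bar S-g(\mathbf 1))=\sum_j\min_{s\in\mathbb R}\Big\{(c_j+R_P)(1-s)^2+\frac{s^2}\tau\Big\}.\tag{5.4}$$
Computing the minima, $\Delta:=g(\mathbf 1)-g_{NA}$ is given by
$$\Delta=\frac12\sum_j\left[\sum_i\frac{c_{ji}R_i}{c_{ji}+R_i}+\frac{R_P\big(1-\sum_i\frac{c_{ji}}{c_{ji}+R_i}\big)^2}{1+R_P\sum_i\frac1{c_{ji}+R_i}}-\frac{c_j+R_P}{1+\tau(c_j+R_P)}\right].$$

**Theorem 5.1 (Advantage of every Planner with positive weights).** In this model $\Delta>0$. For every positive $\lambda$,
$$V_T(\lambda)\ge V^c_T(\lambda)>V^{NA}_T\qquad\text{as soon as}\qquad T>\frac1\Delta\sum_i\tau_i\log\frac{\lambda_i}{\min_l\lambda_l}.$$

*Proof.* The sign of $\Delta$ is a static comparison of the kind made in [13, 15]. Fix $j$, let $z$ be the minimizer in (5.3), and put $s:=\sum_iz_i$. The Cauchy–Schwarz inequality gives $s^2/\tau\le\sum_iR_iz_i^2$.

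If $s>1$, the value $1$ in (5.4) gives a strictly smaller loss. If $s\le1$, the first-order conditions $(c_{ji}+R_i)z_i=c_{ji}+R_P(1-s)$ show that every $z_i$ is positive. Hence $z_i<s\le1$, and the value $s$ in (5.4) gives a strictly smaller loss. Thus $\Delta>0$.

It remains to apply (4.2) with $w=(\min_l\lambda_l)\mathbf 1$, and Proposition 3.1. ∎

**Remark 5.1 (weak Pareto optima).** For risk-neutral Agents, a Planner who cares about one Agent only harms the Principal [17, Proposition 5.2]. This can now fail. In the setting of Proposition 5.1(ii), take $R_P=0$ and $w=(0,1)$. A balanced pair has $Z^2=0$, Agent 2 is idle, and the effort of Agent 1 is arbitrary. So $g(w)=dc/2$, while $g_{NA}=dc^2/(c+R)$. By Theorem 4.2(iii), this Planner benefits the Principal at every horizon when $R>c$.

**Remark 5.2 (correlated noises).** Outside this model, both cases of Theorem 4.2(ii) occur. Take $N=d=2$, $A^i=\mathbb R$, $b(\alpha)=\alpha$, $k^i=|\alpha^i|^2/2$, $\ell=\mathbf 1$, $R_i=R$ and $R_P=0$. Let the noises have unit variance and correlation $\rho\in[0,1)$. Then $g_{NA}=1/(1+R(1-\rho^2))$.

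If $\alpha\in A^\star(w,Z)$, then $w_1Z^1+w_2Z^2=(w_1\alpha^1,w_2\alpha^2)$. Suppose by symmetry that $w_1\ge w_2$. If both efforts are nonnegative, Cauchy–Schwarz gives $\|Z^1\|^2+\|Z^2\|^2\ge|\alpha^1|^2/2$. Otherwise $F\le1/2$. In both cases $F\le\frac12+\frac1{2+R}$.

Theorem 4.1 and Lemma A.2 with $Y=M$ then give $\overline V_T\le T(\frac12+\frac1{2+R})$. For $\rho$ close to $1$, every selection of Pareto optima therefore harms the Principal at every horizon.

### 5.3 Vanishing risk aversion

The largest surplus of an effort of the form (5.1) is
$$g_0(w):=\frac12\sum_j\frac{(\sum_ic_{ji}/w_i)^2}{\sum_ic_{ji}/w_i^2}.$$
For $N=d=2$, this is the rate found in [17] for risk-neutral Agents.

**Proposition 5.2.** Let $\lambda$ be positive.

(i) For fixed $T$ and $R_P$, we have $V_T(\lambda)\to Tg_0(\lambda)$ as $\max_iR_i\to0$.

(ii) Let $N=2$, $R_1=R_2=R$, $R_P>0$ and $H:=|\log(\lambda_2/\lambda_1)|$. There are positive constants $R_*,H_*,\kappa_1,\kappa_2$, depending only on $(c_{ji})$ and $R_P$, such that for $R\le R_*$ and $H\ge H_*$,
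$$V_T(\lambda)<V_T^{NA}\ \text{ if }T\le\kappa_1H/R,\qquad V_T(\lambda)>V^{NA}_T\ \text{ if }T\ge\kappa_2H/R .$$

In this regime the threshold of Theorem 5.1 thus has the right order, both in the weights and in the risk aversion.

*Proof. Step 1: an upper bound.* Let $\psi(r):=r-1-\log r\ge0$, and take a pair allowed in $V_T(\lambda)$. By (A.1) and Jensen's inequality,
$$J\le\mathbb E^a\int_0^TS(a_t)\,dt+\sum_i\tau_i\mathbb E^a\log M^i_T .$$
Theorem 4.1 gives $S(a_t)\le g_0(\lambda M_t)$, the product being taken coordinatewise. Since $M^i$ is a martingale with mean at most $1$, we also have $\mathbb E^a\log M^i_T\le\mathbb E^a\log M^i_t\le-\mathbb E^a\psi(M^i_t)$. Averaging over $t$ yields
$$V_T(\lambda)\le\sup_{r\in(0,\infty)^N}\Big\{Tg_0(\lambda r)-\sum_i\tau_i\psi(r_i)\Big\}.\tag{5.5}$$
As $g_0$ is bounded and continuous, the right-hand side tends to $Tg_0(\lambda)$ when $\bar R:=\max_iR_i\to0$.

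*Step 2: a matching contract.* Choose $Z$ with $\sum_iZ^i=\mathbf 1$ and $S(\alpha(\lambda,Z))=g_0(\lambda)$. If $\lambda$ is not constant, this is possible because $Z\mapsto(\sum_iZ^i,\sum_i\lambda_iZ^i)$ is onto. If $\lambda$ is constant, any $Z$ with sum $\mathbf 1$ will do. Solve
$$dM^i_t=-R_iM^i_tZ^i\cdot\big(dX_t-b(\alpha(\lambda M_t,Z))\,dt\big),\qquad M^i_0=1,$$
until the exit time $\theta$ from $(1/2,2)^N$, capped at $T$, and keep $M$ constant afterwards. Set
$$Z_t:=Z\mathbf 1_{t<\theta},\qquad a_t:=\alpha(\lambda M_t,Z_t),\qquad \xi^i:=\int_0^Tk^i(a_t)\,dt-\tau_i\log M^i_T .$$
The effort $a$ is bounded and $m_i(\xi,a)=1$.

Let $a'=a+u$ be admissible with all $m_i(\xi,a')$ finite. Since $M$ is bounded below, $Q:=\mathbb E^{a'}\int_0^T|u_t|^2dt$ is finite. Put $G^i_t:=\int_0^t\nabla k^i(a_s)\cdot u_s\,ds$. From $e^x\ge1+x$,
$$\tau_im_i(\xi,a')\ge\mathbb E^{a'}\Big[M^i_T\Big(\tau_i+G^i_T+\int_0^Tk^i(u_t)\,dt\Big)\Big].$$
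Under $\mathbb P^{a'}$, the process $M^i(\tau_i+G^i)$ has a square-integrable martingale part and drift
$$M^i\big(\nabla k^i(a)\cdot u-Z^i_t\cdot b(u)\big)-R_iM^iG^iZ^i_t\cdot b(u).$$
After multiplication by $\lambda_i$, the first terms sum to zero by (5.1). The second terms contribute at most $C\bar RTQ$ in absolute value, by Cauchy–Schwarz. Hence
$$\sum_i\lambda_i\tau_i\big(m_i(\xi,a')-1\big)\ge(\kappa-C\bar RT)\,Q,$$
with $\kappa,C>0$ independent of the $R_i$. So $a$ is optimal for the Planner when $\bar R$ is small.

The wealth of the Principal is
$$\int_0^\theta\Big(S(a_t)-\frac12\sum_iR_i|Z^i|^2\Big)dt+\mathbf 1\cdot(W^a_T-W^a_\theta).$$
Doob's inequality gives $\mathbb E^a\sup_t|M_t-\mathbf 1|^2=O(\bar R^2)$. This wealth therefore tends to $Tg_0(\lambda)$ in law, with exponential moments of every order bounded uniformly. This proves (i).

*Step 3: proof of (ii).* As $R\to0$, we have $g(\mathbf 1)\to\bar S$ and
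$$g_{NA}\to g^0_{NA}:=\bar S-\frac12\sum_j\frac{R_P}{1+R_P(1/c_{j1}+1/c_{j2})}<\bar S .$$
So $\Delta$ is bounded below for small $R$, and Theorem 5.1 provides $\kappa_2$.

Suppose by symmetry that $\lambda_1<\lambda_2$. As $w_1/w_2\to0$, $g_0(w)$ tends to $\frac12\sum_jc_{j1}$, which is smaller than $g^0_{NA}$. Fix $\gamma$ strictly between these two numbers. Choose $R_*$ such that $g_{NA}>\gamma$ for $R\le R_*$. Choose $H_*\ge8$ such that $g_0(w)\le\gamma$ when $w_1/w_2\le e^{-H_*/2}$.

If $g_0(\lambda r)>\gamma$, then $\log(r_1/r_2)>H/2$. For some $i$ we then have $|\log r_i|\ge H/4$, and so $\psi(r_i)\ge|\log r_i|-1\ge H/8$. By (5.5),
$$V_T(\lambda)\le\max\{T\gamma,\ T\bar S-H/(8R)\}.$$
We conclude with $\kappa_1=1/(8\bar S)$. ∎

## 6 Conclusion

With exponential utilities and constant coefficients, the weights of the Planner affect the long-run rate of the Principal only through their support. In the linear-quadratic model, the set of advantageous weights therefore exhausts the open simplex as the horizon grows. The harmful weights of the risk-neutral model reappear when the risk aversion vanishes first.

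Two questions remain open. The first is the exact value at a finite horizon outside the case of Theorem 4.2(iii). The second is the long-run rate when the coefficients depend on the state, so that the Principal may wish to move the weights repeatedly.

## Appendix A. The mathematical model and two lemmas

We denote stochastic exponentials by $\mathcal E$. A progressively measurable $A$-valued process $a$ is *admissible* if $\int_0^T(|b(a_t)|^2+\sum_ik^i(a_t))\,dt<\infty$ a.s. and $L^a:=\mathcal E(\int\Sigma^{-1}b(a)\cdot dW)$ is a martingale. We then set $d\mathbb P^a:=L^a_T\,d\mathbb P$ and $W^a:=W-\int\Sigma^{-1}b(a)\,dt$. The probabilities $\mathbb P^a$ and $\mathbb P$ agree on $\mathcal F_0$, and $W^a$ is independent of $\upsilon$ under $\mathbb P^a$.

Let $(\xi,a)$ be acceptable. By martingale representation, the positive $\mathbb P$-martingale $M^iL^a$ equals $M^i_0$ times a stochastic exponential. Dividing by $L^a$ gives the process $Z^i$ of Section 4.1, with $\int_0^T|Z^i_t|^2dt<\infty$ a.s.

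Call a progressively measurable $A$-valued process $\beta$ a *variation* if the processes
$$b(\beta)-b(a),\qquad k^i(\beta)-k^i(a),\qquad\phi^i(\beta):=h^i(Z^i,\beta)-h^i(Z^i,a)$$
are bounded for all $i$. Define $v(\beta)\in\mathbb R^N$ by $v_i(\beta):=\mathbb E^a\int_0^TM^i_t\phi^i_t(\beta)\,dt$. The next lemma adapts the needle variations of optimal control.

**Lemma A.1.** Let $v=\sum_l\pi_lv(\beta^l)$ be a finite convex combination, the $\beta^l$ being variations. There are admissible efforts $a^\varepsilon$, equal at each time to $a$ or to one of the $\beta^l$, such that for all $i$, as $\varepsilon\downarrow0$,
$$U^i(\xi,a^\varepsilon)=U^i(\xi,a)+\varepsilon v_i+O(\varepsilon^{3/2}).$$

*Proof.* Let $\beta$ be a variation that equals $a$ outside a deterministic set of times of measure $\varepsilon T$. The process $\nu:=\Sigma^{-1}(b(\beta)-b(a))$ is bounded and $L^\beta=L^a\,\mathcal E(\int\nu\cdot dW^a)$, so $\beta$ is admissible.

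Under $d\mathbb Q^i:=M^i_T\,d\mathbb P^a/m_i(\xi,a)$, the process $B^i:=W^a+R_i\int\Sigma^\top Z^i\,dt$ is a Brownian motion. Substituting for $W^a$, we find
$$m_i(\xi,\beta)=m_i(\xi,a)\,\mathbb E^{\mathbb Q^i}\Big[\mathcal E\Big(\int\nu\cdot dB^i\Big)_T\,e^{-R_i\int_0^T\phi^i_t(\beta)dt}\Big].$$
The first factor has mean $1$ and variance $O(\varepsilon)$. The second is $1-R_i\int_0^T\phi^i_t(\beta)dt+O(\varepsilon^2)$, where the integral is $O(\varepsilon)$. Hence
$$U^i(\xi,\beta)-U^i(\xi,a)=v_i(\beta)+O(\varepsilon^{3/2}),$$
with a constant that depends on $\beta$ only through the bounds in the definition of a variation.

Now cut $[0,T]$ into $n$ equal intervals. In each of them, play $\beta^l$ on disjoint subintervals of relative length $\varepsilon\pi_l$, and play $a$ elsewhere. As $n\to\infty$, the indicator of the times where $\beta^l$ is played converges weakly to $\varepsilon\pi_l$. The vector $v(\cdot)$ of the resulting variation therefore tends to $\varepsilon v$. It suffices to take $n$ large for each $\varepsilon$. ∎

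For an admissible $a$, a *test family* is a family
$$Y^i=Y^i_0\,\mathcal E\Big(-R_i\int\eta^i\cdot\Sigma\,dW^a\Big),\qquad 1\le i\le N,$$
where $Y^i_0>0$ is $\mathcal F_0$-measurable, $\mathbb E^aY^i_0\le1$, and $\eta^i$ is progressively measurable with $\int_0^T|\eta^i_t|^2dt<\infty$ a.s. Set
$$\Pi_t(Y):=\int_0^tS(a_s)\,ds+\ell\cdot\Sigma W^a_t+\sum_i\tau_i\log Y^i_t .$$
For an acceptable pair, $M$ is a test family and
$$\ell\cdot X_T-\sum_i\xi^i=\Pi_T(M).\tag{A.1}$$
Since $\log y\le y-1$, the positive part of $\Pi_T(Y)$ is integrable. In particular $J$ is well defined in $[-\infty,\infty)$.

**Lemma A.2.** If $F(a_t,\eta_t)\le\gamma$ a.e., then $\mathrm{CE}^a(\Pi_T(Y))\le\gamma T$.

*Proof.* Write $\Pi=\Pi(Y)$ and $u:=\Sigma^\top(\ell-\sum_i\eta^i)$. Then
$$d\Pi_t=\Big(F(a_t,\eta_t)+\frac{R_P}2|u_t|^2\Big)dt+u_t\cdot dW^a_t .$$
Each $Y^i$ is a supermartingale. Using $\log y\le y-1$, we get $\mathbb E^a\Pi_0\le0$ and, for every stopping time $\theta\le T$,
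$$\mathbb E^a[\Pi_T-\Pi_\theta\mid\mathcal F_\theta]\le\bar S\,(T-\theta).\tag{A.2}$$

If $R_P=0$, let $\theta_n\uparrow T$ localize $\int u\cdot dW^a$. Then $\mathbb E^a\Pi_T\le\gamma\,\mathbb E^a\theta_n+\bar S\,\mathbb E^a[T-\theta_n]$, which tends to $\gamma T$.

If $R_P>0$, we may assume that $e^{-R_P\Pi_T}$ is integrable. Put $\Lambda:=e^{-R_P\Pi_0}\mathcal E(-R_P\int u\cdot dW^a)$, so that $e^{-R_P\Pi_t}\ge\Lambda_te^{-R_P\gamma t}$. By (A.2) and Jensen's inequality,
$$\Lambda_\theta\le C\,\mathbb E^a[e^{-R_P\Pi_T}\mid\mathcal F_\theta],$$
with $C$ independent of $\theta$. The local martingale $\Lambda$ is thus of class (D), hence a martingale. Therefore
$$\mathbb E^ae^{-R_P\Pi_T}\ge e^{-R_P\gamma T}\,\mathbb E^ae^{-R_P\Pi_0}\ge e^{-R_P\gamma T}.\qquad∎$$

## Appendix B. Technical proofs of Sections 3 and 4

*Proof of Theorem 4.1.* If $a$ maximizes $\sum_i\lambda_iU^i$, Lemma A.1 gives
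$$\lambda\cdot v(\beta)\le0\quad\text{for every variation }\beta.\tag{B.1}$$
If $a$ is weakly Pareto optimal, Lemma A.1 shows that the convex hull of the vectors $v(\beta)$ does not meet $(0,\infty)^N$. Separating these two convex sets gives weights $\lambda$ satisfying (B.1).

Fix $\alpha\in A$ and an integer $n$. Let $G$ be the set of $(t,\omega)$ where $|a_t|+|Z_t|\le n$ and
$$\sum_i\lambda_iM^i_t\big(h^i(Z^i_t,\alpha)-h^i(Z^i_t,a_t)\big)>0 .$$
The process equal to $\alpha$ on $G$ and to $a$ elsewhere is a variation. By (B.1), $G$ is negligible. Let $n\to\infty$, let $\alpha$ run over a countable dense subset of $A$, and use the continuity of $b$ and $k^i$. ∎

*Proof of Proposition 3.1.* Let $(\xi,a)$ be acceptable, with $a$ a Nash equilibrium. Repeat the previous argument with $\lambda$ the $i$th unit vector and with variations of the $i$th component only. This shows that $(a_t,Z_t)$ satisfies a.e. the constraint defining $g_{NA}$. Then (A.1) and Lemma A.2 give $J\le Tg_{NA}$.

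Conversely, let $(\alpha,Z)$ attain $g_{NA}$. If Agent $i$ alone deviates from $\alpha$, then $D^i\ge0$ in (3.1), so $m_i\ge1$. Thus $\alpha$ is a Nash equilibrium for $\xi^{\alpha,Z}$. ∎

*Proof of Proposition 4.1.* In (3.1), the variables $L^i$ with $i\in I(w)$ coincide. Call their common value $L$. Let $p_i:=\tau_iw_i/\sum_l\tau_lw_l$. Since $\alpha\in A^\star(w,Z)$, we have $\sum_ip_iD^i\ge0$. By Hölder's inequality,
$$\prod_{i\in I(w)}\mathbb E^a[Le^{D^i}\mid B]^{p_i}\ \ge\ \mathbb E^a\big[Le^{\sum_ip_iD^i}\mid B\big]\ \ge\ \mathbb E^a[L\mid B]=1 .\qquad∎$$

*Proof of Theorem 4.2. Step 1: the lower bounds.* Let $(\alpha,Z)$ attain $g(w)$. Put $\hat\xi:=\xi^{\alpha,Z}$ and $r_i:=w_i/\lambda_i\in(0,1]$ for $i\in I$.

First pay $\xi^i:=\hat\xi^i-\tau_i\log r_i$ for $i\in I$, and $\xi^i:=\hat\xi^i$ otherwise. For every admissible $a$, Proposition 4.1 and $x\ge1+\log x$ give
$$\sum_{i\in I}\lambda_i\tau_im_i(\xi,a)=\sum_{i\in I}\tau_iw_im_i(\hat\xi,a)\ge\sum_{i\in I}\tau_iw_i,$$
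with equality for $a=\alpha$. So $(\xi,\alpha)$ is allowed in $V_T(\lambda)$, and $J(\xi,\alpha)$ is the left-hand side of (4.2).

We turn to $V^c_T(\lambda)$. Replacing $w$ by $sw$ and letting $s\uparrow1$, we may assume that all $r_i<1$. Fix $\delta\in(0,1)$ and let $B:=\{\upsilon>\delta\}$. For $i\in I$, pay
$$\xi^i:=\Big(\hat\xi^i-\tau_i\log\frac{r_i}{1-\delta}\Big)\mathbf 1_B-\tau_i\log\Big(\frac{1-r_i}\delta\Big)\mathbf 1_{B^c},$$
and pay $\hat\xi^i\mathbf 1_B$ to the other Agents. Under the effort $a^\star:=\alpha\mathbf 1_B$, all the $m_i$ equal $1$. Since the costs are nonnegative, for every admissible $a$ and every $i\in I$,
$$m_i(\xi,a)\ge r_i\,m_i(\hat\xi,a\mid B)+1-r_i\ge m_i(\hat\xi,a\mid B)^{r_i}.$$
Proposition 4.1 now gives $\sum_i\lambda_iC^i(\xi,a)\le0$. Hence $(\xi,a^\star)$ is allowed in $V^c_T(\lambda)$.

Conditionally on $B$, the certainty equivalent of the Principal is $Tg(w)+\sum_{i\in I}\tau_i\log\frac{r_i}{1-\delta}$. On $B^c$ and for small $\delta$, her wealth is at least $\ell\cdot X_T$, which is conditionally Gaussian with a law independent of $\delta$. Letting $\delta\downarrow0$ proves the first inequality in (4.2).

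*Step 2: the middle inequality.* Let $(\xi,a)$ be allowed in $V_T^c(\lambda)$, and set $\tilde\xi^i:=\xi^i-C^i(\xi,a)\le\xi^i$. Then $U^i(\tilde\xi,a)=0$ for all $i$. For every admissible $a'$,
$$\sum_i\lambda_iU^i(\tilde\xi,a')\le\sum_i\lambda_iC^i(\tilde\xi,a')\le0 .$$
So $(\tilde\xi,a)$ is allowed in $V_T(\lambda)$, and it is at least as good for the Principal.

*Step 3: the upper bound.* Let $(\xi,a)$ be allowed in $V_T(\lambda)$, with $w_t$ as in (4.1). Define
$$\overline M:=\frac{\sum_i\tau_i\lambda_iM^i}{\sum_i\tau_i\lambda_i},\qquad z_t:=\frac{\sum_iw_{t,i}Z^i_t}{\sum_i\tau_iw_{t,i}},\qquad\text{so that}\quad d\overline M_t=-\overline M_t\,z_t\cdot\Sigma\,dW^a_t.\tag{B.2}$$
Consider the test family with $Y^i:=\overline M$ for $i\in I$ and $Y^i:=M^i$ otherwise. Its sensitivities are $\eta^i=\tau_iz$ for $i\in I$ and $\eta^i=Z^i$ otherwise.

We have $\sum_iw_{t,i}\eta^i_t=\sum_iw_{t,i}Z^i_t$, so $A^\star(w_t,\eta_t)=A^\star(w_t,Z_t)$. By Theorem 4.1, $(a_t,\eta_t)$ is $w_t$-balanced. The support of $w_t$ is $I$, and therefore $F(a_t,\eta_t)\le g_I$.

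By concavity of the logarithm,
$$\sum_{i\in I}\tau_i\log(\lambda_iM^i_T)\le\Big(\sum_{i\in I}\tau_i\Big)\log(\bar\lambda\,\overline M_T).$$
This means that, almost surely,
$$\Pi_T(M)\le\Pi_T(Y)+\sum_{i\in I}\tau_i\log(\bar\lambda/\lambda_i).$$
Now (A.1) and Lemma A.2 give the last inequality in (4.2).

*Step 4: consequences.* Every $w$ with support $I$ can be rescaled so that $w\le\lambda$, without changing $g(w)$. This gives (i), and (ii) follows from Proposition 3.1. For (iii), take $w=\lambda=\mathbf 1_I$. Both constants in (4.2) vanish, and Proposition 4.1 shows that $\hat\xi$ implements $\alpha$ for both Planners. ∎

*Proof of Theorem 4.3.* For $0<\varepsilon\le1/N$, let $\Gamma^\varepsilon$ be the set of quadruples $(\alpha,\eta,p,z)$ such that:

- $p$ is a probability vector and $z\in\mathbb R^d$;
- $\alpha$ maximizes $z\cdot b-\sum_ip_iR_ik^i$ over $A$;
- $\eta^i=\tau_iz$ whenever $p_i\ge\varepsilon$.

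Let $g^\varepsilon$ be the supremum of $F(\alpha,\eta)$ over $\Gamma^\varepsilon$. It is nondecreasing in $\varepsilon$. A $w$-balanced pair yields an element of $\Gamma^\varepsilon$, with $p_i$ proportional to $\tau_iw_i$. Hence $g^\varepsilon\ge\bar g$.

*Step 1: we show that*
$$\overline V_T\le Tg^\varepsilon+\tau\log(1/\varepsilon).\tag{B.3}$$
Let $(\xi,a)$ be acceptable and weakly Pareto optimal. Take $\lambda$ from Theorem 4.1, and $\overline M$ and $z$ from (B.2). Put $p_{t,i}:=\tau_iw_{t,i}/\sum_l\tau_lw_{t,l}$, which is a constant multiple of $M^i_t/\overline M_t$. Let $\theta_i$ be the first time at which $p_{t,i}\ge\varepsilon$, with $\theta_i=\infty$ if there is none. Define a test family by
$$Y^i_t:=M^i_t\ \text{ for }t\le\theta_i,\qquad Y^i_t:=M^i_{\theta_i}\,\overline M_t/\overline M_{\theta_i}\ \text{ for }t>\theta_i .$$
Its sensitivities satisfy $\eta^i_t=\tau_iz_t$ for $t\ge\theta_i$. By (4.1), $(a_t,\eta_t,p_t,z_t)\in\Gamma^\varepsilon$ a.e.

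If $\theta_i\le T$, then $M^i_T/Y^i_T=p_{T,i}/p_{\theta_i,i}\le1/\varepsilon$. Otherwise this ratio is $1$. So $\Pi_T(M)\le\Pi_T(Y)+\tau\log(1/\varepsilon)$, and Lemma A.2 gives (B.3).

*Step 2: the limit $\varepsilon\downarrow0$.* Take $\varepsilon_n\downarrow0$ and points of $\Gamma^{\varepsilon_n}$ at which $F\ge g^{\varepsilon_n}-1/n$. The pairs $(\alpha_n,\eta_n)$ are bounded, because $F$ tends to $-\infty$ at infinity. The vectors $z_n$ are bounded too, because some coordinate of $p_n$ is at least $1/N$.

Along a subsequence the points converge to some $(\alpha,\eta,p,z)$. The limit pair $(\alpha,\eta)$ is $w$-balanced for $w:=(p_iR_i)_i$. Thus
$$\bar g\le\lim_ng^{\varepsilon_n}\le F(\alpha,\eta)\le g(w)\le\bar g .$$
So $w$ maximizes $g$, and (B.3) gives $\limsup_T\overline V_T/T\le\bar g$. Theorem 4.2 with $\lambda=w$ gives $\overline V_T\ge V_T(w)\ge T\bar g$.

Finally, assume that all maximizers of $g$ are positive, and suppose that $g^{\varepsilon_n}>\bar g$ for every $n$. The points above can then be chosen with $F>\bar g$. The limit $p$ is positive, so all coordinates of $p_n$ exceed $\varepsilon_n$ for large $n$ in the subsequence. But then $(\alpha_n,\eta_n)$ is balanced and $F(\alpha_n,\eta_n)\le\bar g$, a contradiction. Hence $g^\varepsilon=\bar g$ for some $\varepsilon>0$, and (B.3) concludes. ∎
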